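# Limits of Linear $L_2$-$L_\infty$ State Estimation for Markovian Jumping Neural Networks under the Weighted Try-Once-Discard Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the weighted try-once-discard (WTOD) protocol, the usual estimator for a Markovian jumping neural network is an augmented observer whose gain depends on the mode and the transmitting node. This paper shows how far that design can be from the best $L_2$-$L_\infty$ level. All networks considered have scalar sensor nodes and no activation or delay terms.

First, for every $\delta>0$ we construct a stable three-neuron, two-sensor network with partially known transition probabilities on which linear estimation fails. For any protocol weights, every estimator that is linear in the received values has at least $1-\delta$ times the level of the zero estimate, even if its coefficients depend on the whole mode and scheduling history. With equal weights, a median-type rule has at most $\delta$ times that level. Second, on decoupled leaky neurons the augmented observer can be arbitrarily worse than simply holding the received values. Third, for deterministic mode chains, linear estimators that also switch on the signs of past updates are optimal for a scalar output. For $q$ outputs they are within a factor $\sqrt q$ of optimal, and this order cannot be improved.

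**Keywords** Markovian jumping neural networks · $L_2$-$L_\infty$ state estimation · Weighted try-once-discard protocol · Partially known transition probabilities · Lower bounds

## 1 Introduction

Markovian jumping neural networks (MJNNs) describe networks whose parameters change abruptly and at random. Their transition probabilities are often only partly available, so designs are required to work for every value of the missing entries, see [2]. When the disturbances have bounded energy and the peak estimation error matters, the natural criterion is the $L_2$-$L_\infty$ index.

Limited bandwidth adds a further constraint. The try-once-discard protocol [3,4] grants the channel to the sensor whose reading differs most from its last transmitted value. Its weighted form, the WTOD protocol, was brought into filtering by appending the held values to the state, see [5]. Zou and Chen [1] follow this approach for MJNNs with partially known transition probabilities. They attach an observer to the augmented model and give sufficient matrix inequalities for an $L_2$-$L_\infty$ level. It is natural to ask whether sharper inequalities or richer gains would bring this level close to the best possible one.

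On the other hand, a silent sensor also conveys information. This has been exploited in event-triggered estimation, see [6,7,8]. In [1], silence enters the stability analysis through the S-procedure, but the estimator remains linear once the schedule is given. To our knowledge, the worst-case cost of this restriction under the WTOD protocol has not been determined.

The closest results come from optimal recovery. Affine methods are optimal for a linear functional on a convex set [9]. On a union of convex sets, their statistical risk is governed by the convex hull and can be far from optimal [10]. We use both ideas. They do not settle the present question, because the sets here are generated by the protocol and the dynamics, and a good estimator has to succeed on every schedule.

In view of this discussion, we bound the level attainable by whole classes of estimators. The networks below belong to the model class of [1], with scalar sensor nodes and without activation or delay terms. The contributions are as follows.

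1. On a three-neuron MJNN, no choice of weights and no linear estimator improves on the zero estimate by more than an arbitrarily small fraction. With equal weights, a rule using the last four steps of data achieves an arbitrarily small fraction of that level (Theorem 1).
2. The observer structure of [1] has a second loss, unrelated to linearity. On $m\ge2$ decoupled leaky neurons, no gains improve on the zero gain by more than a factor $120m^2$. The level of the zero gain diverges as the leak vanishes, while that of the zero-order hold stays bounded (Theorem 2).
3. For deterministic mode chains, switching on the signs of past updates removes the whole loss for a scalar output. For $q$ outputs, the worst remaining factor lies between $\sqrt{q/\pi}$ and $\sqrt q$ (Theorem 3).

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm. For a sequence, $\|w\|_2^2=\sum_k\|w(k)\|^2$ and $\Delta w(k)=w(k+1)-w(k)$. The vector $e_l$ is the $l$th unit vector, $\Phi_l=e_le_l^T$, and $\mathbb E$ denotes expectation.

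## 2 Model Description and Lemmas

### 2.1 The MJNNs

The model of [1] is

$$
\begin{aligned}
x(k+1)&=A(r_k)x(k)+B(r_k)f(x(k))+C(r_k)f(x(k-\tau(k)))+D_1(r_k)\omega(k),\\
y(k)&=E(r_k)x(k)+D_2(r_k)v(k),\qquad z(k)=M(r_k)x(k),
\end{aligned}\tag{1}
$$

with $y(k)\in\mathbb R^m$ and $z(k)\in\mathbb R^q$. The mode $r_k$ is a finite homogeneous Markov chain with transition matrix $\Pi=(\pi_{ij})$, whose unknown entries are marked "?". A *completion* is a stochastic matrix that agrees with the known entries. We write $A_i$ for $A(r_k)$ when $r_k=i$, and likewise for the other matrices. We put $w=(\omega,v)$ and take $x(0)=0$.

**Assumption 1.** $B_i=C_i=0$ for all $i$, and each component of $y$ is one sensor node.

This assumption holds throughout. It restricts our positive results. Our negative results are examples within the class (1), so they apply to any design method for that class.

### 2.2 The Protocol

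Given weights $Q_1,\dots,Q_m>0$ and $\bar y(-1)=0$, the WTOD protocol is

$$
o(k)=\arg\max_l Q_l|y_l(k)-\bar y_l(k-1)|^2,\qquad
\bar y(k)=\Phi_{o(k)}y(k)+(I-\Phi_{o(k)})\bar y(k-1).\tag{2}
$$

Ties go to the smallest index. We call $y_l(k)-\bar y_l(k-1)$ the *discrepancy* of node $l$. Put $s(k)=1$ if the discrepancy of node $o(k)$ is nonnegative, and $s(k)=-1$ otherwise. The receiver can read $s(k)$ from $\bar y(k)-\bar y(k-1)$, so this sign costs no communication.

### 2.3 The State Estimators

An *estimator* computes $\hat z(k)$ from $r_0,\dots,r_k$ and from $o(j),\bar y(j)$ for $j<k$. Its *level* is the least $\gamma\in[0,\infty]$ such that

$$
\mathbb E\|z(k)-\hat z(k)\|^2\le\gamma^2\|w\|_2^2\tag{3}
$$

for all $k$, all deterministic $w\in l_2$, all initial modes and all completions. In [1] the disturbance is stacked twice, which divides every level by $\sqrt2$.

Under Assumption 1, the estimator of [1] has a state $(\hat x(k),\hat h(k))$ that estimates $(x(k),\bar y(k-1))$. With $i=r_k$, $\Phi=\Phi_{o(k)}$ and zero initial state, it reads

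$$
\begin{aligned}
\nu(k)&=\bar y(k)-\Phi E_i\hat x(k)-(I-\Phi)\hat h(k),\\
\hat x(k+1)&=A_i\hat x(k)+K'_k\nu(k),\qquad \hat z(k)=M_i\hat x(k),\\
\hat h(k+1)&=\Phi E_i\hat x(k)+(I-\Phi)\hat h(k)+K''_k\nu(k).
\end{aligned}\tag{4}
$$

In [1] the gains depend on $(r_k,o(k))$. We allow them to depend on the whole history of modes and selected nodes up to time $k$.

An estimator is *linear* if $\hat z(k)$ is a linear function of $\bar y(0),\dots,\bar y(k-1)$ whose coefficients depend arbitrarily on $r_0,\dots,r_k$ and $o(0),\dots,o(k-1)$. No bound is placed on its order or memory. It is *sign-switched* if the coefficients may also depend on $s(0),\dots,s(k-1)$.

Let $\gamma_*$, $\gamma_{\rm sgn}$, $\gamma_{\rm lin}$ and $\gamma_K$ be the infimal levels of all estimators, sign-switched estimators, linear estimators and estimators (4), respectively. Let $\gamma_0$ be the level of $\hat z\equiv0$, which is (4) with zero gains. Then

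$$
\gamma_*\le\gamma_{\rm sgn}\le\gamma_{\rm lin}\le\gamma_K\le\gamma_0.\tag{5}
$$

**Remark 1.** If the modes and the schedule are fixed in advance, the first four quantities in (5) coincide, by the following classical argument. The data and the output are then linear maps $\mathcal Nw$ and $\mathcal Zw$. The Kalman predictor for unit white noise has the form (4), and its error is $\mathcal Z$ applied to the orthogonal projection of $w$ onto $\ker\mathcal N$. No estimator does better, because $w$ and $-w$ give the same data when $w\in\ker\mathcal N$.

Two lemmas will be needed. The second is a homogeneous form of Sukharev's theorem [9], and we include a proof.

**Lemma 1 [11].** A subset of $\mathbb R^q$ of diameter $d$ lies in a closed ball of radius $d\sqrt{q/(2q+2)}\le d/\sqrt2$.

**Lemma 2.** Let $\mathcal C$ be a nonempty subset of a Euclidean space, closed under addition and under multiplication by positive scalars. Let $\mathcal N$ be a linear map and $\mathcal Z$ a linear functional on that space. If some function $\varphi$ satisfies $|\mathcal Zw-\varphi(\mathcal Nw)|\le\gamma\|w\|$ on $\mathcal C$, then so does some linear function.

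**Proof.** On the subspace $\mathcal N(\mathcal C-\mathcal C)$ define

$$
\psi(\xi)=\inf\{\mathcal Z(w-w')+\gamma\|w\|+\gamma\|w'\|:\ w,w'\in\mathcal C,\ \mathcal N(w-w')=\xi\}.
$$

The hypothesis gives $\psi(0)\ge0$. Adding a fixed pair that represents $-\xi$ then shows that $\psi(\xi)>-\infty$. Since $\psi$ is subadditive and positively homogeneous, the Hahn–Banach theorem gives a linear $\ell\le\psi$.

For $w\in\mathcal C$, use the pairs $((1+\eta)w,\eta w)$ and $(\eta w,(1+\eta)w)$ and let $\eta\downarrow0$. This yields $\pm\ell(\mathcal Nw)\le\pm\mathcal Zw+\gamma\|w\|$. Any linear extension of $\ell$ has the required property. ∎

## 3 Main Results

We first show that linear estimators can gain almost nothing from data that determine the output accurately. For $0<a<1$ and $L\ge1$, consider the three-mode network

$$
\begin{gathered}
A_1=A_2=aJ,\quad A_3=0,\quad D_{1i}=\operatorname{diag}\{L,L,1\},\quad D_{2i}=0,\quad M_i=(0\ \ 0\ \ 1),\\[2pt]
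J=\begin{pmatrix}0&1&0\\-1&-1&0\\0&0&1\end{pmatrix},\qquad
\Pi=\begin{pmatrix}?&0&?\\0&?&?\\?&?&?\end{pmatrix},\\[2pt]
E_1=E_3=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad
E_2=\begin{pmatrix}0&1&1\\1&0&0\end{pmatrix}.
\end{gathered}\tag{6}
$$

Since $J^3=I$, the network is exponentially stable along every mode path. The *plain* node reads $x_1$ and the *biased* node reads $x_2+x_3$. The two nodes exchange these roles between modes 1 and 2.

**Theorem 1.** For the network (6), $\gamma_0=(1-a^2)^{-1/2}$, and the following hold.

(i) For all weights, $\gamma_{\rm lin}\ge(1+25/L^2)^{-1/2}\,\gamma_0$.

(ii) If $Q_1=Q_2$, then $\gamma_{\rm sgn}\le240L$. This bound is achieved using only the last four steps of data.

In particular, for every $\delta>0$ there are $L$ and $a$ such that $\gamma_{\rm lin}\ge(1-\delta)\gamma_0$ for all weights, while $\gamma_{\rm sgn}\le\delta\gamma_0$ for equal weights.

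**Proof.** Along every mode path, $z(k)$ is a sum of some of the terms $a^{k-1-j}\omega_3(j)$, $j<k$. All the terms occur when the mode stays at 1. The Cauchy–Schwarz inequality and its equality case give the value of $\gamma_0$.

*Part (i).* Choose the mode $i\in\{1,2\}$ in which the plain node has the larger weight, or either one if the weights are equal. Take $r_0=i$ and a completion with $\pi_{ii}=1$.

Fix $T\ge1$. Put $u_k=a^{T-1-k}$ for $0\le k<T$, and let $g_0=0$ and $g_{k+1}=ag_k+u_k$. Then $g_k=a^{T-k}\sum_{j<k}a^{2j}$, and therefore

$$
0<g_{k+1}-g_k\le u_k,\qquad g_T=\|u\|_2^2=S_T:=\sum_{j<T}a^{2j}.
$$

Let $P_k$ be the 3-periodic sequence $\frac12,\frac12,-1,\dots$, and put $\xi_k=(P_k,P_{k+1},1)^T$. Three consecutive values of $P$ sum to zero, so $J\xi_k=\xi_{k+1}$. For each shift $d\in\{0,1,2\}$, define a trajectory on $0\le k\le T$ by

$$
x^d(k)=g_k\xi_{k+d}-c_ke_2,\qquad c_0=0,\quad c_k=(g_k-g_{k-1})(1+P_{k+d+1}).
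$$

For $k\ge1$ its plain reading is $g_kP_{k+d}$ and its biased reading is $g_{k-1}(1+P_{k+d+1})$. We claim that

$$
|g_kP_{k+d}-g_{k-1}P_{k+d-1}|>g_{k-1}(1+P_{k+d+1})\ge0.\tag{7}
$$

If $P_{k+d+1}=-1$, the left side is $(g_k-g_{k-1})/2$ and the middle term is zero. Otherwise the middle term is $3g_{k-1}/2$, while the left side is $g_k+g_{k-1}/2$ or $g_k/2+g_{k-1}$. This proves (7).

At time 0 both readings vanish. By (7) and induction, the plain node transmits at every time $1\le k\le T$, and the held value of the biased node stays zero. Thus the three trajectories have the same schedule, and their received values sum to zero. The three values of $\hat z(T)$ produced by a linear estimator therefore sum to zero too. Since $z(T)=S_T$ on all three trajectories, at least one error is $S_T$ or more.

The disturbance that generates $x^d$ is given, for $k<T$, by

$$
D_{1i}\,\omega(k)=u_k\xi_{k+d+1}-c_{k+1}e_2+ac_k(1,-1,0)^T,
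$$

and is zero afterwards. Its third component is $u_k$. Since $0\le c_{k+1}\le\frac32u_k$, the first two components of the right side together have $l_2$ norm at most

$$
\Big(\tfrac{\sqrt5}{2}+\tfrac32+\tfrac{3\sqrt2}{2}\Big)\|u\|_2\le5\|u\|_2.
$$

Hence $\|w\|_2^2\le(1+25/L^2)S_T$, and the level of the estimator satisfies $\gamma^2\ge S_T/(1+25/L^2)$. Letting $T\to\infty$ proves (i).

*Part (ii).* We define $\hat z(k)$ and bound its error along every possible mode path.

If $k<4$, or if mode 3 occurs at one of the times $k-4,\dots,k-1$, put $\hat z(k)=0$. Then $z(k)$ is a sum of at most four terms $a^{k-1-j}\omega_3(j)$, so the error is at most $2\|w\|_2$.

Otherwise the mode is constant on this window, because $\pi_{12}=\pi_{21}=0$. Write $p_j$ and $b_j$ for the plain and biased readings at time $j$.

Every power of $J$ has absolute row sums at most 2. Summing the geometric series for $x(j)$ gives $(1-a)\|Jx(j)\|_\infty\le2L\|w\|_2$. On the window we therefore have

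$$
\|x(j+1)-Jx(j)\|_\infty\le3L\|w\|_2,\qquad
\|x(j)-J^{j-k}x(k)\|_\infty\le24L\|w\|_2.
$$

Write $J^{j-k}x(k)=(\alpha_j,\alpha_{j+1},\theta)^T$. Here $\theta=z(k)$, and $\alpha$ is 3-periodic with $\alpha_{j-1}+\alpha_j+\alpha_{j+1}=0$. With $\varepsilon=48L\|w\|_2$, it follows that

$$
|p_j-\alpha_j|\le\varepsilon,\qquad|b_j-\alpha_{j+1}-\theta|\le\varepsilon,\qquad k-4\le j\le k-1.\tag{8}
$$

*Case 1: the biased node transmits in the window.* Take the latest three consecutive times in the window that include such a transmission. If the biased node transmits at all three, let $\hat z(k)$ be the average of its three readings. By (8), the error is at most $\varepsilon$.

If not, the three times include $j$ and $j'\equiv j+1\pmod3$ such that the biased node transmits at $j$ and the plain node at $j'$. Put $\hat z(k)=b_j-p_{j'}$. By (8), the error is at most $2\varepsilon$.

*Case 2: the plain node transmits at all four times.* Let $h$ be the held value of the biased node, which is constant on the window. Since the weights are equal, (2) gives

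$$
|b_j-h|\le s(j)(p_j-p_{j-1}),\qquad j=k-3,\ k-2,\ k-1.
$$

By (8), this implies

$$
|\theta-h-\alpha_j-\alpha_{j-1}|\le s(j)(\alpha_j-\alpha_{j-1})+3\varepsilon.\tag{9}
$$

Two of the three signs agree. Label the corresponding times $j$ and $j'\equiv j+1\pmod 3$, and call the common sign $\sigma$. Using (9) at $j$ and at $j'$ gives, respectively,

$$
\sigma(\theta-h-2\alpha_j)\le3\varepsilon,\qquad-\sigma(\theta-h-2\alpha_j)\le3\varepsilon.
$$

Hence $\hat z(k)=h+2p_j$ has error at most $5\varepsilon=240L\|w\|_2$.

Every case distinction uses only modes, selected nodes and signs, so the estimator is sign-switched. This proves (ii). For the last assertion, first take $L$ large and then take $a$ close to 1. ∎

**Remark 2.** When $\varepsilon=0$, inequality (9) says that $(\theta-h)/2$ lies between every two of $\alpha_0,\alpha_1,\alpha_2$. Three steps of silence thus force $(\theta-h)/2$ to be the *median* of three transmitted numbers. A linear estimator cannot compute this median, since cyclic shifts preserve it and the three shifts sum to zero.

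**Remark 3.** For equal weights, mode 1 alone gives the same separation. The other modes ensure that retuning the weights does not help. Absorbing modes are not essential either. If $\Pi$ is fully known with $\pi_{11}=\pi_{22}=\rho$, the proof gives $\gamma_{\rm lin}^2\ge\rho^TS_T/(1+25/L^2)$ for every $T$.

Next, we show that the structure (4) can fail even where a linear estimator works well. For $m\ge2$ and $0<a<1$, consider the single-mode network

$$
x(k+1)=ax(k)+\omega(k),\qquad y(k)=z(k)=x(k)\in\mathbb R^m.\tag{10}
$$

**Theorem 2.** For the network (10) and all weights, with $\kappa=\max_lQ_l/\min_lQ_l$,

$$
\gamma_0=\frac1{\sqrt{1-a^2}},\qquad\frac{\gamma_0}{120m^2}\le\gamma_K\le\gamma_0,\qquad\gamma_{\rm lin}\le2\sqrt{m\kappa}.
$$

The last bound is achieved by the zero-order hold $\hat z(k)=\bar y(k-1)$.

**Proof.** The value of $\gamma_0$ follows from the Cauchy–Schwarz inequality. Put $\lambda=1-a$.

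For the hold we use the standard contraction estimate of [4]. Let $\|x\|_Q^2=\sum_lQ_lx_l^2$. The error $\epsilon(k)=x(k)-\bar y(k-1)$ satisfies

$$
\|\epsilon(k+1)\|_Q\le\sqrt{1-1/m}\,\|\epsilon(k)\|_Q+\|\Delta x(k)\|_Q.
$$

The Cauchy–Schwarz inequality then gives $\|\epsilon(k)\|\le\sqrt{m\kappa}\,\|\Delta x\|_2$. Since $\Delta x=\omega-\lambda x$ and $\lambda\|x\|_2\le\|\omega\|_2$, the bound on $\gamma_{\rm lin}$ follows.

Now let an estimator (4) have finite level $\gamma$, and put $n=\lfloor1/(2m\lambda)\rfloor$. Since $\gamma_0\le\lambda^{-1/2}$, it suffices to prove $\gamma\ge\lambda^{-1/2}/(120m^2)$. We have $\gamma\ge1$ because $\hat z(1)=0$, and this settles the case $n=0$.

For $n\ge1$ we have $1/(4mn)\le\lambda\le1/(2mn)$, so it suffices to prove

$$
\gamma\ge\frac{\sqrt n}{60\,m^{3/2}}.\tag{11}
$$

We may assume $\gamma\le\sqrt n/3$. The proof exploits the following consequence of (4):

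$$
\nu(k)=0\quad\Longrightarrow\quad\hat x(k+1)=a\hat x(k),\quad\hat h(k+1)=\bar y(k).\tag{12}
$$

*Step 1: paths with a prescribed schedule.* Fix nodes $\sigma(1),\dots,\sigma(T)$. A path $x(0),\dots,x(T)$ *follows* $\sigma$ if $x(0)=0$ and each increment $x(k)-x(k-1)$ is a multiple of $e_{\sigma(k)}$. These paths form a vector space. For each of them, run (4) with $o(0)=1$, $o(k)=\sigma(k)$ and $\bar y=x$. The resulting $\hat x$, $\hat h$ and $\nu$ are linear in the path.

If all increments are nonzero, this run is exactly what the protocol produces, whatever the weights. Such paths are dense. By (3) and continuity, every path that follows $\sigma$ satisfies

$$
\|x(k)-\hat x(k)\|\le\gamma\big(\|\Delta x\|_2+\lambda\|x\|_2\big),\qquad k\le T,\tag{13}
$$

where both norms on the right are taken over the times $0,\dots,T-1$.

*Step 2: paths on which the innovation vanishes.* Put $T_1=2mn$, and let $\sigma$ run through $1,\dots,m$ cyclically up to time $T_1$. For $b\in\mathbb R^m$, let $R_b$ be the path that adds $b_l/n$ to coordinate $l$ in each of the first $n$ cycles and then stays at $b$. If $\|b\|=1$, then

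$$
\|\Delta R_b\|_2+\lambda\|R_b\|_2\le\frac1{\sqrt n}+\lambda\sqrt{2mn}\le\frac3{2\sqrt n}.
$$

For $0\le j<n$, put $t_j=m(n+j)+1$, so that $\sigma(t_j)=1$. Along $R_b$, the conditions

$$
\hat h_l(t_j)=b_l,\qquad l=2,\dots,m,
$$

are $m-1$ homogeneous linear equations in $b$. Choose a unit solution $b^j$, and let $u^j$ be the corresponding value of $\hat x(t_j)$. By (13), $\|u^j-b^j\|\le1/2$. In particular, $1/2\le\|u^j\|\le3/2$.

Let $x^j$ be the path following $\sigma$ that agrees with $R_{b^j}$ before time $t_j$ and then satisfies

$$
x^j_{\sigma(k)}(k)=a^{k-t_j}u^j_{\sigma(k)},\qquad t_j\le k\le T_1.
$$

The choice of $b^j$ gives $\nu(t_j)=0$. By (12) and induction, $\nu(k)=0$ and $\hat x(k)=a^{k-t_j}u^j$ for all $t_j\le k\le T_1$.

All coordinates of $x^j$ are bounded by $3/2$. Since $\frac32m\lambda\le\frac3{4n}$, its increments are bounded as follows:

| Times | Bound on the increment |
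|---|---|
| $1\le k\le mn$ | $1/n$ |
| $mn<k<t_j$ | $0$ |
| $t_j\le k<t_j+m$ | $1/2+3/(4n)$ |
| $t_j+m\le k\le T_1$ | $3/(4n)$ |

Moreover, $a^{mn}\ge1-mn\lambda\ge1/2$, so $\|x^j(T_1)\|\ge1/4$.

*Step 3: averaging.* We have $\sum_l\sum_j|x^j_l(T_1)|\ge n/4$. Hence there are a node $l_0$ and signs $\eta_j$ such that the path

$$
x=\frac1n\sum_{j<n}\eta_jx^j\qquad\text{satisfies}\qquad x_{l_0}(T_1)\ge\frac1{4m}.
$$

The large increments of different paths $x^j$ occur in disjoint cycles. Every increment of $x$ is therefore at most $2/n$, and every coordinate is at most $3/2$.

By linearity, $\nu(k)=0$ throughout the last cycle. Node $l$ last transmits at time $k_l=T_1-m+l$. By (12),

$$
\hat h(T_1+1)=x(T_1),\qquad\hat x_l(T_1+1)=a^{T_1+1-k_l}x_l(T_1).
$$

*Step 4: starving node $l_0$.* Choose $l_1\ne l_0$. Extend the schedule by $\sigma(k)=l_1$ up to $T=6mn$, and extend the path by $x_{l_1}(k)=a^{k-k_{l_1}}x_{l_1}(T_1)$. The gains are causal, so the earlier run is unchanged. By (12), the innovation stays zero.

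The bounds $2/n$ on increments and $3/2$ on coordinates persist. Thus

$$
\|\Delta x\|_2+\lambda\|x\|_2\le\frac2n\sqrt{6mn}+\frac1{2mn}\cdot\frac32\sqrt m\,\sqrt{6mn}\le3\sqrt{6m/n}.
$$

During the extension, $x_{l_0}$ stays constant while its estimate decays. Since $a^{4mn}\le e^{-1}<1/2$,

$$
x_{l_0}(T)-\hat x_{l_0}(T)=(1-a^{T-k_{l_0}})\,x_{l_0}(T_1)\ge\frac1{8m}.
$$

Now (13) gives $\gamma\ge\sqrt n/(24\sqrt6\,m^{3/2})$, which implies (11). ∎

**Remark 4.** In the last step, the held value of node $l_0$ is exactly correct. The observer (4) nevertheless lets its estimate decay, because it reacts to that value only through an innovation, which is zero. Since the bound holds for all gains, no refinement of the matrix inequalities in [1] can remove this loss.

Finally, we determine how much is recovered by using the signs. A mode chain is *deterministic* if each row of $\Pi$ is a known unit vector. This includes all single-mode and periodic networks.

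**Theorem 3.** Let Assumption 1 hold and let the mode chain be deterministic.

(i) For all weights, $\gamma_{\rm sgn}\le\sqrt q\,\gamma_*$. In particular, $\gamma_{\rm sgn}=\gamma_*$ when $q=1$.

(ii) For every $q$, the supremum of $\gamma_{\rm sgn}/\gamma_*$ over stable networks of this kind with two equally weighted nodes is at least $\sqrt{q/\pi}$.

**Proof.** *Part (i).* Suppose that some estimator has finite level $\gamma$. Fix the initial mode, a time $k$, and a possible history $(o(j),s(j))_{j<k}$. Only $w(0),\dots,w(k-1)$ matter, so we regard $w$ as a vector in a Euclidean space.

With the schedule fixed, the received data and $z(k)$ are linear in $w$. So is the discrepancy $d_l(j)$ of each node $l$ at each time $j<k$. The disturbances that produce this history are exactly those satisfying

$$
\sqrt{Q_l}\,|d_l(j)|\le s(j)\sqrt{Q_{o(j)}}\,d_{o(j)}(j)\qquad\text{for all }l\text{ and all }j<k,
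$$

with strict inequality when $l<o(j)$, and with $d_{o(j)}(j)\ne0$ when $s(j)=-1$. This set is closed under addition and under multiplication by positive scalars.

Apply Lemma 2 to each of the $q$ components of $z(k)$. We obtain a linear function of the data whose error on this set is at most $\sqrt q\,\gamma\|w\|_2$. Doing this for every initial mode, time and history defines a sign-switched estimator and proves (i).

*Part (ii).* We embed a recovery problem with maximum-norm noise in the protocol. The trace estimate at the end is the classical one for the projection constant of Euclidean space [12].

Fix $0<\delta<1$. Choose distinct unit vectors $u_1,\dots,u_n\in\mathbb R^q$ such that

$$
\max_i|u_i^T\zeta|\ge(1-\delta)\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^q.
$$

Let $U$ be the matrix with rows $u_i^T$. The state is $x=(\theta,p,t)\in\mathbb R^q\times\mathbb R^n\times\mathbb R$. The modes $0,1,\dots,T$, with $T=2n+3$, are visited in order, and mode $T$ is absorbing.

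Put $A_0=A_T=0$, and $A_i=I$ for the other modes. In mode 0 put $D_1=\operatorname{diag}\{RI,RI,1\}$, with $R$ chosen below. In the other modes put $D_1=0$, and take $D_2=0$ throughout. The output is $z=\theta$ in mode $T$ and zero otherwise. The readings are zero in modes 0 and $T$, and otherwise are as follows, for $1\le i\le n$:

| Mode | $y_1$ | $y_2$ |
|---|---|---|
| $1$ | $t$ | $0$ |
| $1+i$ | $t$ | $p_i$ |
| $n+2$ | $t$ | $0$ |
| $n+2+i$ | $0$ for odd $i$, $t$ for even $i$ | $u_i^T\theta-p_i$ |

Only $r_0=0$ produces a nonzero state. In that case the state is constant for $1\le k\le T$ and zero afterwards.

Up to time $n+2$, at most one node has a nonzero discrepancy at each step. The receiver therefore learns $t$ and $p$ exactly. Afterwards, the discrepancy of node 1 is at most $|t|$ in absolute value. Whichever node transmits, it follows that

$$
|u_i^T\theta-p_i-\bar y_2(n+2+i)|\le|t|,\qquad1\le i\le n.
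$$

These inequalities confine $\theta$ to a known set of diameter at most $2|t|/(1-\delta)$. Since $|t|\le\|w\|_2$, Lemma 1 gives

$$
\gamma_*\le\frac{\sqrt2}{1-\delta}.\tag{14}
$$

For the lower bound, put $\rho=\sqrt q/\delta$. Choose $\theta_0$ so that the numbers $0,u_1^T\theta_0,\dots,u_n^T\theta_0$ differ pairwise by more than $2\rho+2$. Consider the states

$$
t=1,\qquad\theta=\theta_0+\zeta,\qquad p=U\theta+\eta,\qquad\|\zeta\|\le\rho,\quad\|\eta\|_\infty<1.
$$

Choose $R$ so large that each is generated by a disturbance with $\|w\|_2\le1+\delta$.

All these states produce the same selected nodes and signs. Indeed, the increments of $0,p_1,\dots,p_n,0$ have fixed signs, and node 1 wins every step of the last phase because $|\eta_i|<1$. On this family, a sign-switched estimator therefore has the form

$$
\hat z(T)=c+\Lambda(U\zeta+\eta)
$$

for a fixed vector $c$ and a fixed matrix $\Lambda$.

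Let $\gamma$ be its level and put $\gamma'=(1+\delta)\gamma$. Comparing the errors at $(\zeta,\eta)$ and $(-\zeta,-\eta)$ gives $\|(I-\Lambda U)\zeta-\Lambda\eta\|\le\gamma'$. Writing $\Lambda_i$ for the columns of $\Lambda$, we obtain

$$
\|I-\Lambda U\|\le\gamma'/\rho,\qquad\sum_i|\Lambda_i^Tg|\le\gamma'\|g\|\quad\text{for all }g\in\mathbb R^q.
$$

Suppose that $\gamma'<\sqrt q$. The first inequality gives

$$
\sum_i\|\Lambda_i\|\ge\operatorname{tr}(\Lambda U)\ge(1-\delta)q.
$$

Averaging the second over a standard Gaussian vector $g$ gives $\sqrt{2/\pi}\sum_i\|\Lambda_i\|\le\gamma'\sqrt q$. Hence $\gamma'\ge(1-\delta)\sqrt{2q/\pi}$, which also holds trivially when $\gamma'\ge\sqrt q$.

Combining this with (14) yields

$$
\frac{\gamma_{\rm sgn}}{\gamma_*}\ge\frac{(1-\delta)^2}{1+\delta}\sqrt{\frac q\pi}.
$$

Letting $\delta\to0$ completes the proof. ∎

**Remark 5.** Part (i) is an existence result, and its estimator may use the whole history. The proof relies on scalar nodes, for which fixing a sign makes the scheduling constraint convex. It also relies on (3) being a bound along a single mode path. We do not claim the same conclusion for vector nodes or random mode chains.

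## 4 A Numerical Example

The mechanism of Theorem 1 is visible in the limit $a=1$ without disturbances. Take mode 1, equal weights and $x_3=2$, and let the held value of the biased node be zero. One period of a free trajectory is as follows.

| $k \bmod 3$ | 0 | 1 | 2 |
|---|---|---|---|
| Plain reading $x_1(k)$ | $1$ | $1$ | $-2$ |
| Plain discrepancy | $3$ | $0$ | $-3$ |
| Biased discrepancy | $3$ | $0$ | $3$ |

The biased node never wins, and $x_3$ is twice the median of $(1,1,-2)$. The three cyclic shifts of this trajectory all have $x_3=2$, yet their received values sum to zero. The proof of Theorem 1 reaches such trajectories from the zero state, with all ties at times $k\ge1$ removed.

The following values come directly from the theorems, with equal weights and $a=1-10^{-12}$. In both cases $\gamma_0\approx7.07\times10^5$.

| Network | Lower bound | Achievable level |
|---|---|---|
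| (6), $L=50$ | $\gamma_{\rm lin}\ge0.995\,\gamma_0$ | $\gamma_{\rm sgn}\le0.017\,\gamma_0$ |
| (10), $m=2$ | $\gamma_K\ge1470$ | $\gamma_{\rm lin}\le2.83$ |

The constants have not been optimized, and both separations require $a$ close to 1.

## 5 Conclusions

Under the WTOD protocol, the augmented observer can be arbitrarily worse than a linear estimator. Linear estimators can in turn be almost useless on a network where a four-step median rule is accurate. These losses cannot be removed by less conservative matrix inequalities.

For linear networks with scalar nodes and a deterministic mode chain, switching on the signs of past updates attains the optimal level for one output and loses a factor of order $\sqrt q$ in the worst case for $q$ outputs. The corresponding questions for random mode chains, vector nodes and nonlinear activations are left open.
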